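# Global convergence of repeated corrections in a generalized predictor–corrector method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mehrotra showed that, near the end of the central path, a linear program can be solved by corrections alone, with the Jacobian frozen at one base point. We determine where this is possible. Corrections computed at nonnegative points can reach an optimal solution only if the (feasible) base point is the midpoint of an optimal solution and a feasible solution. This condition is also sufficient if full steps are taken and the right-hand side is truncated at zero. With a simple step reduction in place of truncation, the corrections converge linearly to a strictly complementary solution from every positive base point, provided an optimal solution exists. On the central path the constant step $2/n$ is enough. The proofs show that a correction decreases a relative entropy.

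*Keywords:* Linear programming; Predictor–corrector methods; Simplified Newton method; Global convergence; Relative entropy

## 1. Introduction

This paper studies what happens when the corrector step of Mehrotra's generalized predictor–corrector method [16] is repeated indefinitely. Each correction reuses the Jacobian factored at a base point $(x,y)$. Mehrotra proved that $r$ corrections per iteration give Q-order $r+2$. His Corollary 19 adds that corrections alone solve the problem once the base point is near the central path and the duality gap is below a threshold depending on the data. We ask from which base points the corrections reach an optimal solution.

One might expect only a local answer. The equations being solved contain no sign constraints, and every basis of the linear program gives a root. The answer is nevertheless global and explicit. Let $\mathcal F$ and $\mathcal F^*$ be the primal–dual feasible and optimal sets.

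1. For a feasible base point, corrections computed at nonnegative points can approach $\mathcal F^*$ only if $(x,y)\in\frac12\mathcal F^*+\frac12\mathcal F$. Full corrections with a truncated right-hand side converge to an optimal solution if and only if this holds (Corollary 10). Neither centrality nor a small gap is required.
2. If the steps are reduced instead, the corrections converge from every positive base point, feasible or not, whenever $\mathcal F^*\neq\emptyset$. The limit is strictly complementary and, for step parameter $\theta<2$, the convergence is R-linear (Theorems 8 and 12).
3. From a central point, a full predictor followed by corrections of constant step $2/n$ needs no safeguard. This iteration is a quadratic map containing no inequality. Averaging $O(\epsilon^{-1}n\log n)$ of its iterates with the base point gives a feasible solution whose gap is reduced by the factor $\epsilon$ (Theorem 11).
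4. If Mehrotra's step lengths $\tau_k$ tend to one slowly, the reduced corrections from a central point converge to the analytic center of $\mathcal F^*$ (Theorem 13).

We also show that the truncation level cannot be raised, and extend global convergence to convex objectives whose Hessian is bounded by less than twice the frozen one.

Tapia, Zhang, Saltzman and Weiser [18] identified corrections as simplified Newton steps. Wright and Zhang [19] and Gonzaga and Bonnans [12] used such steps to obtain fast local convergence. Repeated corrections were tested by Carpenter, Lustig, Mulvey and Shanno [4], and Gondzio [10] introduced correctors with a modified right-hand side. Cartis [5] showed that a corrector can prevent convergence. More recent work reuses a factorization for a quasi-Newton step [11], or for as long as an accuracy test is passed [2,17]. All of these methods refactor. We know of no earlier global convergence theorem for the frozen Newton iteration on these equations.

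Other iterations do work with a fixed matrix. Douglas–Rachford splitting [7] and the method of Lin, Ma, Ye and Zhang [15] use a single factorization. Jiang, Kyng and Zöcklein [14] use one inverse per long step and recenter by mirror descent. Our results concern the corrector already used in interior point codes, and they do not improve the worst-case complexity of linear programming. The use of relative entropy as a Lyapunov function is borrowed from multiplicative methods [1,8]. The new observation is that Mehrotra's correction is such a method.

Section 2 describes the method, and Section 3 proves the entropy inequality. Section 4 contains the convergence results, Section 5 gives examples, and Section 6 treats convex objectives.

## 2. Background material

### 2.1. Optimal solutions and relative coordinates

Consider the linear program and its dual,

$$\min\{c^Tu: Au=b,\ u\ge0\},\qquad \max\{b^Tz: A^Tz+v=c,\ v\ge0\},$$

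where $A\in\mathbb R^{m\times n}$ has full row rank and $n\ge2$. Products, quotients, minima and logarithms of vectors are componentwise, and $e$ is the vector of ones. Put

$$\mathcal A=\{(u,v):Au=b,\ c-v\in\operatorname{range}A^T\},\qquad \mathcal F=\mathcal A\cap\mathbb R^{2n}_+,\qquad \mathcal F^*=\{(u,v)\in\mathcal F:uv=0\}.$$

Fix a *base point* $x>0$, $y>0$, not necessarily in $\mathcal A$. It is *central* if it is feasible and the products $x_iy_i$ are equal. With $X=\operatorname{diag}(x)$ and $Y=\operatorname{diag}(y)$, the frozen Jacobian is the nonsingular matrix

$$J=\begin{bmatrix}Y&X&0\\0&I&A^T\\A&0&0\end{bmatrix}.\tag{1}$$

We use the relative coordinates

$$\xi=u/x,\qquad \eta=v/y,\qquad w=\xi+\eta,$$

and the weights $\pi=xy$. The map $(u,v)\mapsto w$ is an affine bijection from $\mathcal A$ to $\mathbb R^n$, and inverting it costs one solve with $J$. We identify a point of $\mathcal A$ with its coordinate $w$. A point is optimal exactly when $\ell=\min\{\xi,\eta\}$ vanishes. An optimal point is strictly complementary exactly when $w>0$.

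Any two points of $\mathcal A$ satisfy

$$\sum_i\pi_i(\xi_i-\xi_i')(\eta_i-\eta_i')=0.\tag{2}$$

Hence the gap $G(w)=u^Tv=\sum_i\pi_i\xi_i\eta_i$ is affine in $w$. If the base point is feasible, it has coordinate $2e$, and (2) gives

$$G(w)=\pi^T(w-e).\tag{3}$$

### 2.2. The method

#### 2.2.1. Predictor and corrections

First let the base point be feasible. In [16] the predictor $(\bar d_x^0,\bar d_y^0)$ is the solution of the system with matrix $J$ and right-hand side $(-xy,0,0)$. The intermediate points are

$$(u^{k+1},v^{k+1})=(x,y)+\tau_k(\bar d^k_x,\bar d^k_y),\qquad 0<\tau_k\le1.$$

For $k\ge1$, the direction $(\bar d^k_x,\bar d^k_y)$ is $(u^k-x,v^k-y)$ plus the correction obtained from the right-hand side $(-u^kv^k,0,0)$. Let $t^k$ be the coordinate of $(x+\bar d_x^k,\,y+\bar d_y^k)$. Then

$$t^0=e,\qquad w^{k+1}=\tau_kt^k+2(1-\tau_k)e\quad(k\ge0),\tag{4}$$

$$t^k=w^k-\xi^k\eta^k\quad(k\ge1).\tag{5}$$

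Mehrotra chooses $\tau_k$ so that each intermediate point is nonnegative and satisfies

$$\Big|\xi_i\eta_i-\frac{u^Tv}{x^Ty}\Big|\le\gamma\,\frac{u^Tv}{x^Ty}\quad\text{for all }i,\qquad\gamma=\frac{0.2}{\sqrt n}.\tag{6}$$

We use (4) and (5) for infeasible base points as well. A full Newton step from any base point lands at the point of $\mathcal A$ with $w=e$. Thus $\tau_k\equiv1$ always gives the simplified Newton method for the equations $uv=0$, $A^Tz+v=c$, $Au=b$.

#### 2.2.2. Two safeguards

We allow intermediate points to have negative components, and replace (5) by

$$t^k=\min\{w^k-\beta_k\xi^k\eta^k,\ (2/\beta_k)e\}.\tag{7}$$

A component is *truncated* if the first argument exceeds the second. The step $\beta_k$ is chosen by one of two rules.

**Rule T (truncation).** Take $\beta_k=\beta$ for a fixed $\beta\in(0,1]$.

**Rule S (step reduction).** Fix $\theta\in(1,2]$. Take the largest $\beta_k\in(0,1]$ such that

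$$\beta_kw^k\le\theta e,\qquad \beta_k(w^k-\beta_k\xi^k\eta^k)\le\theta e.$$

Rule S never truncates, and its steps are bounded away from zero whenever $w^k$ is bounded. If $0<\beta w\le2e$, then

$$w-\beta\xi\eta\ge w-\beta w^2/4\ge w/2.$$

By induction, both rules therefore give $t^k>0$ and $0<\beta_kw^k\le2e$.

Under Rule S, let $\mathcal W$ be the set of all optimal points. Under Rule T, let it be the set of optimal points with $\beta w^*\le2e$, that is, with

$$x^*\le(2/\beta)x,\qquad y^*\le(2/\beta)y.$$

In both cases $\mathcal W$ is closed and convex.

**Remark 1.** For a feasible base point, write $d_x=u^k-x$ and $d_y=v^k-y$. Recursion (5) says that $Y\bar d_x^k+X\bar d_y^k=-(xy+d_xd_y)$. Rule T with $\beta=1$ changes this to

$$Y\bar d_x^k+X\bar d_y^k=-\max\{xy+d_xd_y,\,0\}.$$

**Remark 2.** Replacing the product $\xi\eta$ in (5) by $\min\{\xi,\eta\}$ gives the Douglas–Rachford iteration [7]. The minimum vanishes only at optimal points, whereas the product vanishes at every basic primal–dual pair.

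### 2.3. Results from earlier work

We need two classical facts. The second is used only in Section 6.

**Lemma 3** (Goldman and Tucker [9]). *If $\mathcal F\ne\emptyset$, then $\mathcal F^*$ contains a strictly complementary pair.*

**Lemma 4** (Baillon–Haddad theorem, see [3]). *Let $f$ be convex and twice continuously differentiable on $\mathbb R^n$, with $\nabla^2f\preceq LH$, where $H\succ0$ and $L>0$. Then*

$$(u-u')^T(\nabla f(u)-\nabla f(u'))\ge L^{-1}\|\nabla f(u)-\nabla f(u')\|^2_{H^{-1}}.$$

## 3. Properties of corrections

For $w^*\ge0$ and $w>0$, define the weighted relative entropy

$$D(w^*,w)=\sum_i\pi_i\,d(w_i^*,w_i),\qquad d(a,a')=a\log(a/a')-a+a',$$

with $0\log0=0$. It is nonnegative and convex in $w$, and its level sets in $w$ are bounded. On such a level set, $w_i$ is bounded away from zero whenever $w_i^*>0$.

The following theorem describes the effect of one correction. All the convergence results rest on it.

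**Theorem 5.** *Let $\beta>0$ and $\xi,\eta\in\mathbb R^n$, and suppose that $w=\xi+\eta$ satisfies $0<\beta w\le2e$. Put $t=\min\{w-\beta\xi\eta,(2/\beta)e\}$. There is a vector $g\ge0$, zero on the untruncated components, such that $s=\min\{\xi,\eta\}+g$ satisfies*

$$t=w-\beta s(w-s),\qquad \log(t/w)\ge-\beta s.\tag{8}$$

*Moreover, let $\xi^*,\eta^*\ge0$ with $\xi^*\eta^*=0$, and put $w^*=\xi^*+\eta^*$. If $\beta w_i^*\le2$ on the truncated components, then*

$$D(w^*,t)\le D(w^*,w)-R-\beta\sum_i\pi_i(\xi_i-\xi_i^*)(\eta_i-\eta_i^*),\tag{9}$$

*where*

$$R=\sum_i\pi_i\Big[\frac{w_i^*(\beta s_i)^2}{12}\max\{2-\beta w_i,\ \beta|s_i|\}+\beta g_i^2\Big].\tag{10}$$

The proof uses two scalar lemmas. Lemma 6 compares a correction with an exponential update, and Lemma 7 turns this into an entropy estimate. In both, $n=1$, $\beta=1$ and $0<w\le2$.

Let $\phi(\sigma)=w-\sigma(w-\sigma)$. This function is positive, and it is decreasing for $\sigma\le w/2$. Also $\ell=\min\{\xi,\eta\}\le w/2$ and $w-\xi\eta=\phi(\ell)$. If $\phi(\ell)\le2$, put $s=\ell$. Otherwise $\phi(\ell)>2\ge\phi(0)$, and we take the unique $s\in(\ell,0]$ with $\phi(s)=2$. In both cases $t=\phi(s)$ and $g=s-\ell\ge0$.

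**Lemma 6.** *We have $w-s\le2$, and*

$$h(s):=s+\log\frac{\phi(s)}{w}\ \ge\ \frac{s^2}{12}\max\{2-w,\ |s|\}.$$

**Proof.** The first claim is clear for $s\ge0$. If $s<0$ and $w-s>2$, then $\phi(s)=w+|s|(w-s)>w+|s|>2$, which is impossible.

Next, $h(0)=0$ and

$$h'(\sigma)=\frac{\sigma(2-w+\sigma)}{\phi(\sigma)}.$$

For $\sigma$ between $0$ and $s$ we have $2-w+\sigma\ge0$. Also $\phi(\sigma)$ lies between $w$ and $t$, so $0<\phi(\sigma)\le2$. Hence

$$h(s)\ge\frac12\int_0^s\sigma(2-w+\sigma)\,d\sigma=\frac{s^2}{12}\,[3(2-w)+2s].$$

The bracket is at least $\max\{2-w,|s|\}$. This is immediate for $s\ge0$. For $s<0$ it follows from $|s|\le2-w$. □

**Lemma 7.** *Let $\xi^*,\eta^*\ge0$, $\xi^*\eta^*=0$ and $w^*=\xi^*+\eta^*$. Then*

$$d(w^*,t)-d(w^*,w)+(\xi-\xi^*)(\eta-\eta^*)\le-w^*h(s)-g(2-w^*+g).$$

**Proof.** Since $t-w=-s(w-s)$ and $\log(t/w)=h(s)-s$,

$$d(w^*,t)-d(w^*,w)=-s(w-w^*-s)-w^*h(s).$$

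Since $\xi,\eta\ge\ell$ and $\xi\eta=\ell(w-\ell)$,

$$(\xi-\xi^*)(\eta-\eta^*)=\xi\eta-\xi^*\eta-\eta^*\xi\le\ell(w-w^*-\ell).$$

Adding these and substituting $\ell=s-g$ gives the upper bound

$$-w^*h(s)-g(w-2s-w^*+g).$$

This proves the lemma if $g=0$. If $g>0$, then $s\le0$, and Lemma 6 gives $2=\phi(s)=w+|s|(w-s)\le w-2s$. □

**Proof of Theorem 5.** Apply the lemmas in each component to $\beta\xi_i$, $\beta\eta_i$, $\beta\xi_i^*$ and $\beta\eta_i^*$. Denote the resulting values of $s$ and $g$ by $\beta s_i$ and $\beta g_i$. The relations $t=\phi(s)$ and $h(s)\ge0$ give (8).

The function $d$ is homogeneous of degree one, and $g_i(2-\beta w_i^*)\ge0$ by hypothesis. Multiplying the inequality of Lemma 7 by $\pi_i/\beta$, using Lemma 6 and summing gives (9). □

For points of $\mathcal A$ the last sum in (9) vanishes by (2). Each correction therefore decreases the relative entropy to every member of $\mathcal W$.

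## 4. Global convergence analysis

We write $\ell^k,s^k,g^k,R_k$ for the quantities of Section 3 at step $k$.

### 4.1. The region of convergence

**Theorem 8.** *Let $(x,y)>0$, let either rule be used, and suppose that $\sum_k(1-\tau_k)<\infty$. Then $(u^k,v^k)$ converges to an optimal solution if and only if $\mathcal W\ne\emptyset$.*

*In that case the support of the limit $w^\infty$ contains the support of every member of $\mathcal W$. In particular, the limit is strictly complementary under Rule S. It is also strictly complementary under Rule T if some optimal point has $\beta w^*<2e$.*

**Proof.** Under Rule T a limit inherits the bound $\beta w^k\le2e$. Thus an optimal limit belongs to $\mathcal W$ under either rule. Suppose now that $\mathcal W\ne\emptyset$.

*Step 1: descent.* For $w^*\in\mathcal W$, relations (2), (4), (9) and convexity give

$$D(w^*,w^{k+1})\le D(w^*,w^k)-R_k+(1-\tau_k)D(w^*,2e).\tag{11}$$

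Hence $D(w^*,w^k)$ converges and $\sum_kR_k<\infty$. It follows that $w^k,\xi^k,\eta^k,t^k$ are bounded, and that $\beta_k$ is bounded away from zero.

Since $\mathcal W$ is convex, we may choose $w^*$ so that its support $I$ contains the support of every member of $\mathcal W$. By (10),

$$g^k\to0,\qquad \ell_i^k\to0\quad(i\in I).\tag{12}$$

*Step 2: averages.* Let $B_K=\sum_{k=1}^K\beta_k$ and $\bar w^K=B_K^{-1}\sum_{k=1}^K\beta_kw^k$. We show that every cluster point of $\bar w^K$ lies in $\mathcal W$.

Since $w^{k+1}\ge\tau_kt^k$, summing (8) gives

$$\sum_{k=1}^K\beta_k\ell^k\ \ge\ -\log\frac{w^{K+1}}{w^1}+\Big(\sum_{k=1}^K\log\tau_k\Big)e-\sum_{k=1}^K\beta_kg^k.\tag{13}$$

The first two terms on the right are bounded below, and the third is $o(B_K)$. As $\xi^k,\eta^k\ge\ell^k$, every cluster point of $\bar w^K$ is feasible.

By (7), $\beta_kG(w^k)\le\pi^T(w^k-t^k)$. By (4), $\sum_k\|w^{k+1}-t^k\|<\infty$. Hence $\sum_{k\le K}\beta_kG(w^k)$ is bounded above, and so $\limsup_K G(\bar w^K)\le0$. Every cluster point is therefore optimal. Under Rule T it also satisfies $\beta w\le2e$, so it lies in $\mathcal W$.

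*Step 3: the limit.* By Step 2, $\bar w_i^K\to0$ for $i\notin I$. The steps are bounded above and away from zero, so the arithmetic means of the positive numbers $w_i^k$ also tend to zero for these $i$. Hence there is a subsequence along which $w_i^k\to0$ and $w_i^{k+1}\to0$ for all $i\notin I$.

Along this subsequence $t_i^k\to0$, so these components are eventually untruncated. Therefore

$$\xi_i^k\eta_i^k=(w_i^k-t_i^k)/\beta_k\to0,\qquad \xi_i^k+\eta_i^k\to0,$$

and thus $\ell_i^k\to0$. Together with (12), this shows that a cluster point $w^\infty$ of the subsequence lies in $\mathcal W$.

By Step 1, $D(w^\infty,w^k)$ converges, and its limit must be zero. Hence $w^k\to w^\infty$. Since $D(w^*,w^k)$ is bounded, $w_i^\infty>0$ for $i\in I$.

Finally, $\mathcal W$ contains a positive vector in the two cases stated. Under Rule S this is Lemma 3. Under Rule T, move the given optimal point slightly toward a strictly complementary one. □

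The next result shows that the truncation level is already built into Mehrotra's method.

**Proposition 9.** *Let the base point be feasible. Suppose that (4) and (5) are used with any step lengths that keep all intermediate points nonnegative. Then $w^k\le2e$ and $t^k\le2e$ for all $k\ge1$. If the intermediate points also satisfy (6), every optimal cluster point has $\|w^*-e\|_\infty\le\gamma$.*

**Proof.** If $t^k\le2e$, then $w^{k+1}\le2e$ by (4). Also $t^{k+1}\le w^{k+1}$, because $\xi^{k+1}\eta^{k+1}\ge0$. This proves the first claim by induction.

By (3) and (5), $\pi^Tt^k=\pi^Te$, and so

$$G(w^{k+1})=(1-\tau_k)x^Ty.\tag{14}$$

Thus (6) says that $\|\xi^{k+1}\eta^{k+1}-(1-\tau_k)e\|_\infty\le(1-\tau_k)\gamma$. The identity

$$t^{k+1}-e=\tau_k(t^k-e)+(1-\tau_k)e-\xi^{k+1}\eta^{k+1}$$

now gives $\|t^k-e\|_\infty\le\gamma$ by induction. Along a subsequence converging to an optimal point, $t^k-w^k\to0$. □

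In particular, Rule T with $\beta=1$ and Rule S with $\theta=2$ leave the method of [16] unchanged whenever its intermediate points are nonnegative.

**Corollary 10.** *Let the base point be feasible and let $\tau_k\equiv1$. Under Rule T the corrections converge to an optimal solution if and only if*

$$(x,y)\in\tfrac\beta2\,\mathcal F^*+\big(1-\tfrac\beta2\big)\mathcal F.$$

*If $(x,y)\notin\frac12\mathcal F^*+\frac12\mathcal F$, then no choice of step lengths in (4) and (5) produces nonnegative intermediate points with an optimal cluster point.*

**Proof.** For an optimal pair $(x^*,y^*)$, the point

$$\big(1-\tfrac\beta2\big)^{-1}\big[(x,y)-\tfrac\beta2(x^*,y^*)\big]$$

lies in $\mathcal A$. It is nonnegative exactly when $\beta w^*\le2e$. Apply Theorem 8 and Proposition 9. □

Thus the step rule (6) can reach only optimal points with $\|w^*-e\|_\infty\le0.2/\sqrt n$. Truncated full corrections succeed as soon as one optimal point has $\|w^*-e\|_\infty\le1$.

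### 4.2. Rates of convergence

For a feasible base point, put $\nu=x^Ty/\min_i x_iy_i$. Then $\nu\ge n$, with equality at a central point. The bound $w\le\nu e$ used below is a familiar consequence of orthogonality; see for example [14].

**Theorem 11.** *Let the base point be feasible and let $\tau_k\equiv1$. Under Rule S, $\beta_k\ge\theta/\nu$. Under Rule T with $\beta\le2/\nu$, no component is ever truncated. In both cases the corrections converge to a strictly complementary solution.*

*Furthermore, let $(\bar u,\bar v)$ be the point with coordinate $\bar w^K$, and let $\delta=(\log\nu)/B_K$. Then*

$$\frac{(\bar u,\bar v)+\delta(x,y)}{1+\delta}$$

*is feasible, and its duality gap is $\frac{\delta}{1+\delta}\,x^Ty$.*

**Proof.** A nonnegative vector $w$ with $\pi^Tw=\pi^Te$ satisfies $w\le\nu e$. By (3) this applies to every optimal point, so $\mathcal W$ is the whole optimal set.

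Suppose that $w^k>0$ and $\pi^Tw^k=\pi^Te$, as is true for $w^1=e$. Then $G(w^k)=0$, so $\pi^T(w^k-\beta\xi^k\eta^k)=\pi^Te$ for every $\beta$. For $0<\beta\le2/\nu$ the vector $w^k-\beta\xi^k\eta^k$ is positive, and hence at most $\nu e$. The statements about steps and truncation follow by induction. Convergence follows from Lemma 3 and Theorem 8.

Inequality (13) now reads $\sum_{k\le K}\beta_k\ell^k\ge-(\log\nu)e$. Hence $\bar u\ge-\delta x$ and $\bar v\ge-\delta y$. The gap is affine and vanishes at every $w^k$, which gives the last claim. □

At a central point with $\beta=2/n$, the gap is therefore reduced by the factor $\epsilon$ after $\lceil n\log n/(2\epsilon)\rceil$ corrections.

**Theorem 12.** *Let $\tau_k\equiv1$ and $\mathcal F^*\neq\emptyset$. The convergence is R-linear in each of the following cases:*

*(i) Rule S is used with $\theta<2$.*

*(ii) Rule T is used and every optimal point has $\beta w^*<2e$.*

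*(iii) Rule T is used with a feasible base point and $\beta\le2/\nu$.*

**Proof.** In each case $w^\infty>0$ and $\limsup_k\beta_k\|w^k\|_\infty<2$. For (iii), note that $w^\infty>0$ and $\pi^Tw^\infty=\pi^Te$ imply $w^\infty<\nu e$. Hence there is no truncation for large $k$.

Let $E_k=\min_{w^*\in\mathcal W}D(w^*,w^k)$. Then $E_k\to0$, and the minimizers tend to $w^\infty$. Using them in (10) and (11), we find $\kappa_1>0$ such that, for large $k$,

$$E_{k+1}\le E_k-\kappa_1\|\ell^k\|^2.$$

Near $w^\infty$ the map $w\mapsto\ell$ is affine, by strict complementarity, and its zeros there belong to $\mathcal W$. Hence $\operatorname{dist}(w^k,\mathcal W)=O(\|\ell^k\|)$. Near a positive point $D$ is bounded by a multiple of the squared distance, so $E_k\le\kappa_2\|\ell^k\|^2$ for some $\kappa_2$.

Therefore $E_k$ decreases geometrically. So does the bound $\|\ell^k\|^2\le E_k/\kappa_1$. Since $\|w^{k+1}-w^k\|=O(\|\ell^k\|)$ by (8), the result follows. □

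### 4.3. Convergence to the analytic center

Relation (4) pulls each iterate toward $2e$, so it is an anchored iteration in the sense of Halpern [13]. If the pull decays slowly, it selects the limit. Put

$$\psi(w)=\sum_i\pi_i(w_i-2\log w_i).$$

**Theorem 13.** *Let either rule be used, and suppose that $\mathcal W$ contains a positive vector. If $\tau_k\to1$ and $\sum_k(1-\tau_k)=\infty$, then $w^k$ converges to the minimizer $\hat w$ of $\psi$ over $\mathcal W$. Under Rule S with a central base point, this is the analytic center of $\mathcal F^*$.*

**Proof.** The minimizer exists, is unique and is positive. Put $D_k=D(\hat w,w^k)$. By (9) and convexity, $D_{k+1}\le\max\{D_k,D(\hat w,2e)\}$. Hence the iterates stay in a compact set of positive vectors, and $\beta_k$ is bounded away from zero.

Let $\lambda_k=(1-\tau_k)/\tau_k$, so that $t^k-w^{k+1}=\lambda_k(w^{k+1}-2e)$. For $w>0$,

$$\nabla_wD(\hat w,w)^T(w-2e)=\nabla\psi(w)^T(w-\hat w)\ge\psi(w)-\psi(\hat w).$$

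The gradient inequality for $D(\hat w,\cdot)$ at $w^{k+1}$, combined with (9), gives

$$D_{k+1}\le D_k-\Delta_k,\qquad \Delta_k=R_k+\lambda_k[\psi(w^{k+1})-\psi(\hat w)].$$

Fix $\epsilon>0$. We claim that there is $\kappa>0$ such that, for all large $k$, $D_{k+1}\ge\epsilon$ implies $\Delta_k\ge\kappa\lambda_k$.

If not, there is a subsequence on which $D_{k+1}\ge\epsilon$, $\lambda_k>0$ and $\limsup\Delta_k/\lambda_k\le0$. On it, $R_k\to0$ and $\limsup\psi(w^{k+1})\le\psi(\hat w)$. By (10), $s^k\to0$ and $\ell^k\to0$. By (8) and (4), $w^{k+1}-w^k\to0$. Any cluster point of this subsequence therefore lies in $\mathcal W$ and minimizes $\psi$, so it equals $\hat w$. This contradicts $D_{k+1}\ge\epsilon$.

Since $\sum_k\lambda_k=\infty$, the claim forces $D_k<\epsilon$ for some large $k$. It also prevents $D_k$ from returning to $[\epsilon,\infty)$. Thus $D_k\to0$.

For a feasible base point, $\pi^Tw$ is constant on the optimal set. With equal weights and Rule S, $\hat w$ therefore maximizes $\sum_i\log(x_i^*+y_i^*)$ over $\mathcal F^*$. □

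## 5. Examples

In this section $c=e$ and $b=Ae$, and the base point is the central point $x=y=e$. Let $P$ be the orthogonal projector onto $\ker A$, and let $Q=I-P$. With $d=w-2e$,

$$\xi=e+Pd,\qquad\eta=e+Qd,\qquad w-\xi\eta=e-(Pd)(Qd).\tag{15}$$

We first show that Theorem 8 fails for full steps if the truncation level is raised.

**Proposition 14.** *For every $M\in(2,\infty]$ there is a linear program with an optimal point $w^*<Me$ on which the iteration*

$$w^1=e,\qquad w^{k+1}=\min\{w^k-\xi^k\eta^k,\,Me\}$$

*does not converge to an optimal solution.*

**Proof.** Let $n=N+1$, and let $\ker A$ be spanned by $(\alpha,-1,\dots,-1)$. Fix $N$ so large that the conditions

$$1<\alpha<M-1,\qquad N(\alpha-1)>3\alpha^2+\alpha$$

hold on an open interval of values of $\alpha$.

All iterates have the form $(w_1,w_2,\dots,w_2)$. Writing only the first two components, we have $\xi=(1+\alpha p,\,1-p)$ and $\eta=(1-q,\,1-\alpha q/N)$, where

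$$p=\frac{N(2-w_2)+\alpha(w_1-2)}{N+\alpha^2},\qquad q=\frac{N[\alpha(2-w_2)-(w_1-2)]}{N+\alpha^2}.$$

The only optimal point of this form has $p=q=1$. Its coordinate is $w^*=(1+\alpha,\,1-\alpha/N)<Me$.

An untruncated step produces the point $(1+\zeta,\,1-\zeta/N)$ with $\zeta=\alpha pq$. On this line, the derivative of the iteration at the fixed point $\zeta=\alpha$ is

$$-\frac{\alpha(N-1-2\alpha)}{N+\alpha^2}<-1.$$

Convergence to $w^*$ therefore requires $w_1^k=1+\alpha$ for some finite $k$.

For each $k$, however, $w_1^k$ is one of finitely many rational functions of $\alpha$, according to which components have been truncated. By induction each of these functions is bounded as $\alpha\to\infty$, because bounded $w$ gives $p,q=O(1/\alpha)$. None of them is identically $1+\alpha$. Convergence thus fails for all but countably many $\alpha$ in the interval. □

The next example shows that the midpoint condition is not sufficient for either of the usual forms of the method, however comfortably it holds.

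**Proposition 15.** *Fix $\epsilon\in(0,1)$. For all large $N$ there is a linear program with $n=3N+1$ and an optimal point satisfying $\|w^*-e\|_\infty=\epsilon$, on which (4) and (5) behave as follows.*

*(i) With $\tau_k\equiv1$, the iterates are unbounded.*

*(ii) With any step lengths that keep the intermediate points nonnegative, the gap never falls below $(1-O(N^{-1/2}))\,x^Ty$.*

**Proof.** Divide the indices into $\{1\}$ and three blocks of size $N$. We list a vector that is constant on blocks by its four values. Define $\omega>0$ by $\omega^2(1-\frac1{2N})=N(2+4\epsilon^2)$. Let $\ker A$ be spanned by

$$a=(0,\epsilon,-\epsilon,-1),\qquad a'=\Big(\omega,\ 1-\frac\omega{2N},\ -1-\frac\omega{2N},\ 2\epsilon\Big).$$

The vectors $a$, $a'$ and $(1,1,1,0)$ are mutually orthogonal. Hence $x^*=e+a$ and $y^*=(0,0,0,1)$ are optimal, and $w^*=(1,1+\epsilon,1-\epsilon,1)$.

Also $\|a'\|^2=2\omega^2$ and $e^Ta'=2\epsilon N$. Therefore

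$$P_{11}=\tfrac12,\qquad \rho:=(Pe)_1=\epsilon N/\omega=\Theta(\sqrt N).$$

All iterates are constant on blocks.

(i) Write $w^k=e+\zeta_ke_1+r^k$ with $r_1^k=0$. Outside the first component, the entries of $Pd$ are at most $\|Pd\|/\sqrt N$ in absolute value. By (15), with $d=w^k-2e$,

$$\zeta_{k+1}=-(Pd)_1(Qd)_1,\qquad \|r^{k+1}\|\le\frac{\|d\|^2}{2\sqrt N}.$$

In particular, $\zeta_2=\rho(\rho-1)=\Theta(N)$ and $\|r^2\|=O(\sqrt N)$. For large $N$, the inequality

$$\|r^k\|+\sqrt n\le|\zeta_k|/10\tag{16}$$

therefore holds at $k=2$.

If (16) holds at $k$, then $|(Pd)_1|$ and $|(Qd)_1|$ are at least $0.4|\zeta_k|$, and $\|d\|\le1.1|\zeta_k|$. Hence

$$|\zeta_{k+1}|\ge0.16\,\zeta_k^2,\qquad \|r^{k+1}\|\le\zeta_k^2/\sqrt N.$$

For large $N$ this gives (16) at $k+1$. Thus $|\zeta_k|\to\infty$.

(ii) We show that $\tau_k\le2/\rho$ for all $k$. Nonnegativity requires

$$\xi_1^{k+1}=1+\tau_k\,(P(t^k-2e))_1\ge0.$$

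For $k=0$ this gives $\tau_0\le1/\rho$.

Suppose that $\tau_{k-1}\le2/\rho$. By Proposition 9 the truncation in Rule T with $\beta=1$ is inactive, so $0<t^{k-1}\le2e$. Hence $d=\tau_{k-1}(t^{k-1}-2e)$ satisfies $\|d\|^2\le16n/\rho^2=O(1)$. By (15),

$$(P(t^k-2e))_1\le-\rho+\|d\|^2/2\le-\rho/2$$

for large $N$. Thus $\tau_k\le2/\rho$, and (14) completes the proof. □

On the same instances, truncated full corrections converge to an optimal solution by Corollary 10.

**Remark 16.** A constant step that is stable for all problems must be $O(1/n)$. Let $\ker A$ be spanned by $(\alpha,\alpha,-1,\dots,-1)$ with $1<1+\alpha<n/2$. Then $x^*=(1+\alpha,1+\alpha,0,\dots,0)$, and $e_1-e_2$ is orthogonal to $\ker A$. At any optimal point, the map $w\mapsto w-\beta\xi\eta$ multiplies a displacement along $e_1-e_2$ by exactly $1-\beta(1+\alpha)$. If $\beta>4/n$, we can choose $\alpha$ so that every optimal point is unstable. In this sense the step $2/n$ of Theorem 11 is within a factor two of the best possible.

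## 6. Convex objectives

Consider $\min\{f(u):Au=b,\ u\ge0\}$, where $f$ is convex and twice continuously differentiable on $\mathbb R^n$. Fix $H\succ0$ and $(x,y)>0$, and put

$$F(u,v,z)=\begin{pmatrix}uv\\A^Tz+v-\nabla f(u)\\Au-b\end{pmatrix},\qquad J_H=\begin{bmatrix}Y&X&0\\-H&I&A^T\\A&0&0\end{bmatrix}.$$

The matrix $J_H$ is nonsingular. Starting from $(x,y,z)$ with any $z$, take one full step $-J_H^{-1}F$. Thereafter take steps $-\beta_kJ_H^{-1}F$, with $\beta_k$ given by Rule S. As before,

$$Au^k=b,\qquad w^1=e,\qquad w^{k+1}=w^k-\beta_k\xi^k\eta^k.$$

The bound on the Hessian in the next theorem is the usual step condition for forward steps in splitting methods; compare Davis and Yin [6].

**Theorem 17.** *Suppose that an optimal solution exists and that $\nabla^2f\preceq LH$ everywhere, with $0<L<2$. Then the iterates converge to a Karush–Kuhn–Tucker point, and the support of $u+v$ at the limit is the largest possible among such points.*

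**Proof.** Karush–Kuhn–Tucker points exist because the constraints are linear, and they form a convex set. Let $(x^*,y^*,z^*)$ be one of them. Put

$$p^k=A^Tz^k+v^k,\qquad r^k=p^k-Hu^k,\qquad p^*=\nabla f(x^*),\qquad r^*=p^*-Hx^*.$$

The second block row of the step gives

$$r^{k+1}=(1-\beta_k)r^k+\beta_k(\nabla f(u^k)-Hu^k).$$

Let $\|\cdot\|$ be the $H^{-1}$ norm in this proof, and let $\Delta u=u^k-x^*$. We have

$$\tfrac12\|r^k-r^*\|^2=\tfrac12\|H\Delta u\|^2-\Delta u^T(p^k-p^*)+\tfrac12\|p^k-p^*\|^2.$$

By Lemma 4,

$$\tfrac12\|\nabla f(u^k)-Hu^k-r^*\|^2\le\tfrac12\|H\Delta u\|^2-\big(\tfrac1L-\tfrac12\big)\|\nabla f(u^k)-p^*\|^2.$$

Since $A\Delta u=0$, the last sum in (9) equals $\Delta u^T(p^k-p^*)$. Put

$$V_k=D(w^*,w^k)+\tfrac12\|r^k-r^*\|^2.$$

Combining (9) with the convexity of the squared norm, the cross terms cancel and we obtain

$$V_{k+1}\le V_k-R_k-\tfrac{\beta_k}2\|p^k-p^*\|^2-\beta_k\big(\tfrac1L-\tfrac12\big)\|\nabla f(u^k)-p^*\|^2.$$

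The iterate is an affine function of $(w^k,r^k)$, so it is bounded, and $\beta_k$ is bounded away from zero. Hence $R_k\to0$, $p^k\to p^*$ and $\nabla f(u^k)\to p^*$.

It follows that the iterates approach the closed set

$$\mathcal C=\{(u,v,z):Au=b,\ A^Tz+v=p^*=\nabla f(u)\}.$$

This set is convex, because the solutions of $\nabla f(u)=p^*$ are the minimizers of $f(u)-(p^*)^Tu$. On $\mathcal C$ the gap $u^Tv$ equals the linear function $(x^*)^Tv+(y^*)^Tu$.

Step 2 of the proof of Theorem 8 therefore applies. Every cluster point of the averages lies in $\mathcal C$, has $u,v\ge0$, and has zero gap. So it is a Karush–Kuhn–Tucker point. Choose $w^*$ of largest support and apply Step 3 with $V_k$ in place of $D(w^*,w^k)$. This completes the proof. □

**Remark 18.** Apart from its statements on strict complementarity, Theorem 8 also holds for monotone linear complementarity problems. Here $\mathcal A=\{(u,v):v=Mu+q\}$ with $M+M^T\succeq0$. The proof needs only that the sum in (2) is nonnegative, that $G$ is convex, and that the solution set is convex. All three remain true.
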